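# How Forgiving Can a Learning Equilibrium Be? A Sharp Threshold for Cooperative REINFORCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Clifton and Riché propose that reinforcement learners with different goals train on a common welfare function, check each other's actions with a shared random seed, and punish mismatches for a limited time. Under this scheme the standard of cooperation is learned from data that a defector helps to produce. We ask how long punishments must then be, and answer exactly for softmax REINFORCE in repeated social dilemmas with positive welfare. The scheme is a learning equilibrium if and only if punishments are asymptotically at least an explicit constant times the *sum of all step sizes so far*. We also compute the value of the best deviation. Under punishments of any fixed length, a defector earns the full temptation payoff while passing almost every check. Discarding the data from defections leaves the threshold unchanged. Making the defector repeat the refused draw restores equilibrium with punishments of constant length.

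## 1 Introduction

Principals who deploy learning agents in a shared environment need an agreement that none of them wants to break. Clifton and Riché propose the following one. Both agents run a policy learner on an agreed welfare function. A shared seed tells each agent which action the other should take, and any other action triggers a punishment. The goal is a learning equilibrium [Brafman and Tennenholtz, 2003] that is forgiving, with punishments no longer than deterrence requires. Their analysis ties this length to the mixing time and to the data needed to learn how to punish. Their experiment with REINFORCE [Williams, 1992] punishes for five episodes.

This leaves out one source of temptation. A defection changes the training data, and therefore changes which actions will count as cooperative later. The purpose of this paper is to determine how much punishment is needed to offset that effect.

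Let $\Gamma_t$ be the sum of the first $t$ step sizes, and let $\ell_t$ be the length of the punishment for a defection at time $t$. We obtain three results.

1. When $\ell_t/\Gamma_t\to\kappa$, we compute the best payoff available to a deviator, over all history-dependent deviations (Theorem 3.1). Equilibrium holds exactly when $\kappa$ is at least an explicit $\kappa^*$.
2. Fast learning and forgiveness conflict. When the learner is $\varepsilon$ short of optimal welfare, the critical punishment length is asymptotic to a constant times $1/\varepsilon$ (Corollary 3.2). This happens in a game with a single state, even if the optimal punishment is known.
3. The threshold is the same whether the learner trains on defections or ignores them. It disappears if the refused draw must be played before learning continues (Proposition 3.5).

Earlier work on enforcement balances a punishment against the gain from departing from a cooperative policy. This is the logic of the folk theorem [Fudenberg and Maskin, 1986], and of the learning constructions of Lerer and Peysakhovich [2017] and Jacq et al. [2020]. Capitaine et al. [2026] enforce a fixed mixed profile using statistical tests. Shah and Marden [2026] show that no completely uncoupled algorithm is both welfare-maximizing and immune to deviations. In our setting every defection is observed, and the question is quantitative.

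The idea behind our deviation comes from attacks on bandit algorithms: once a target arm looks best, the victim rarely tries the others, so the attack is cheap to maintain [Jun et al., 2018; Liu and Shroff, 2019; Liu and Lai, 2020]. Lower bounds on the order of the attack cost are known for UCB [Zuo, 2020] and Exp3 [Ma and Zhou, 2023]. The tendency of policy gradients with positive rewards to commit to whatever is sampled was studied by Chung et al. [2021] and Mei et al. [2021]. Convergence without an adversary is analyzed by Mei et al. [2023] and Lattimore [2026]. To locate an equilibrium threshold we need a lower bound on the cost of *every* manipulation of softmax REINFORCE, with the exact constant. We know of no earlier bound of this kind, and it is the main technical step here.

## 2 Learning equilibrium with a shared seed

Two players repeatedly play a game with action sets $\{1,\dots,K_1\}$ and $\{1,\dots,K_2\}$, where $K_1,K_2\ge2$. Each round's rewards are drawn from a fixed sub-Gaussian law that depends on the actions. Actions and rewards are public. Write $r_j$ for player $j$'s mean reward, $W=r_1+r_2$ for the utilitarian welfare, and $R_t$ for the realized sum of rewards in round $t$.

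**Definition 2.1** (Learning equilibrium). The value of a profile $\sigma$ of history-dependent algorithms is
$$V_j(\sigma)=\liminf_{T\to\infty}T^{-1}\,\mathbb E_\sigma\sum_{t\le T}r_j(\text{actions in round }t).$$
The profile is a learning equilibrium if neither player can raise their value by changing their own algorithm.

We describe everything from the viewpoint of a potential deviator $j$, whose action is listed first. Both players track logit vectors $\theta_t$ for $j$ and $\theta'_t$ for the counterpart, with softmax policies $\pi_t$ and $\pi'_t$. The initial logits are arbitrary, normalized so that each vector sums to zero. Let $e_b$ denote the $b$th unit vector.

**Definition 2.2** (Tit-for-tat REINFORCE). Fix step sizes $\delta_t$ and integers $\ell_t\ge0$. Every round that is not a punishment round is a *learning round*, and proceeds as follows.

1. The seed reveals fresh independent draws $X_t\sim\pi_t$ and $Y_t\sim\pi'_t$ to both players.
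2. The counterpart plays $Y_t$ and player $j$ plays some $X'_t$. A conforming player has $X'_t=X_t$. Anything else is a *defection*.
3. The logits are updated by
$$\theta_{t+1}=\theta_t+\delta_tR_t(e_{X'_t}-\pi_t),\qquad \theta'_{t+1}=\theta'_t+\delta_tR_t(e_{Y_t}-\pi'_t).$$
4. After a defection, the next $\ell_t$ rounds are *punishment rounds*, during which the logits are frozen.

We call this the *keeping* version. As in Clifton and Riché's update rule, it trains on the actions actually played. In the *discarding* version, step 3 is skipped after a defection.

## 3 Enforcement when defections change the learner

Write $K=K_j$, $u(a)=r_j(a,1)$ and $w(a)=W(a,1)$. Let $p$ be player $j$'s mixed minimax value, and put $\Gamma_t=\sum_{s\le t}\delta_s$. We think of actions with smaller indices as more cooperative.

### 3.1 The value of the best deviation

**Theorem 3.1** (Value of the best deviation). *Consider either version of tit-for-tat REINFORCE. Assume, for both players:*

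1. *$W$ is strictly decreasing in each player's action.*
2. *$r_j(x,y)\le r_j(x,1)$ for all $x,y$.*
3. *$p<u(1)$.*
4. *$W>0$ at every action profile.*
5. *Whatever $j$ does, the sum of $r_j$ over the first $n$ rounds in which $j$ is punished is at most $np+o(n)$, almost surely.*
6. *$\delta_t=\delta_1t^{-\alpha}$ with $\delta_1>0$ and $0<\alpha\le1$, and $\ell_t/\Gamma_t\to\kappa\in[0,\infty]$.*

*Put $q_1=0$ and*
$$q_a=\frac{\kappa\,(a-1)}{K\,w(a)}\qquad(a\ge2).$$
*Then self-play gives player $j$ the value $u(1)$. The largest value that $j$ can obtain against a conforming counterpart is*
$$V_j^*=\max_{a:\,q_a<1}\big\{(1-q_a)\,u(a)+q_a\,p\big\}.\tag{1}$$
*For a maximizing $a$, it is attained by playing $X'_t=\max(X_t,a)$ in learning rounds and a maximin mixed action in punishment rounds.*

*Proof.* In Appendix A.

Assumptions 1–3 describe a social dilemma with graded levels of cooperation. Assumption 4 holds when all mean rewards are positive. Assumption 5 holds if the punisher privately samples a minimax action. It also holds for any learner with almost surely sublinear regret for the reward $-r_j$, so the punisher need not know the game.

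The intuition for (1) is as follows. If $j$ refuses every action more cooperative than $a$, those actions are never reinforced. Discarding a refused round does not help, because skipping an update is the same as giving the drawn action a reward of zero. The learner therefore asks for each refused action with probability of order $1/\Gamma_t$. Punishments must have length of order $\Gamma_t$ to occupy a positive share of time, and $q_a$ is that share.

**Corollary 3.2** (The forgiveness threshold). *Under Assumptions 1–6, tit-for-tat REINFORCE is a learning equilibrium if and only if*
$$\kappa\ \ge\ \kappa^*:=\max_{j}\ \max_{a:\,u(a)>u(1)}\ \frac{K\,w(a)}{a-1}\cdot\frac{u(a)-u(1)}{u(a)-p},\tag{2}$$
*where an empty maximum is zero. In self-play, the welfare gap $\varepsilon_t=W(1,1)-\sum_{x,y}\pi_t(x)\pi'_t(y)W(x,y)$ satisfies*
$$\varepsilon_t\Gamma_t\to2-K_1^{-1}-K_2^{-1}\quad\text{almost surely.}$$

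*Proof.* For $u(a)>u(1)$, action $a$ contributes no term above $u(1)$ to (1) exactly when $q_a\ge(u(a)-u(1))/(u(a)-p)$. This gives (2). For the gap, apply (5) in Appendix A with $a=1$ to both players. Each of player $i$'s $K_i-1$ suboptimal actions contributes $(1+o(1))/(K_i\Gamma_t)$. Profiles in which both actions are suboptimal contribute $O(\Gamma_t^{-2})$. ∎

The critical length $\kappa^*\Gamma_t$ is thus asymptotic to a constant times $1/\varepsilon_t$. The constant does not depend on the step sizes, the initial logits or the reward noise.

### 3.2 Variations on the learner

A shared seed also allows one softmax over joint actions. For that learner we need no social dilemma structure.

**Proposition 3.3** (General games). *Suppose the action profiles have distinct positive welfares. Rank them $a=1,\dots,K=K_1K_2$ by decreasing welfare $w(a)$, and let $u(a)$ be $j$'s mean reward at profile $a$. Suppose the players run the discarding version with a single softmax over profiles. Under Assumptions 3, 5 and 6, formulas (1) and (2) hold.*

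The deviation in Theorem 3.1 relies on positive rewards. With negative rewards, a player can instead cooperate when not asked to, which lowers the logit of cooperation.

**Proposition 3.4** (Negative rewards). *Consider the keeping version with $K_1=K_2=2$ and $W<0$ at every profile. Under Assumptions 1 and 6, with $\alpha<1$ and $\kappa=0$, player $j$ can obtain $u(2)$.*

There is a simple repair. In the *replaying* version, a defection produces no update, the same draws are prescribed again after the punishment, and the $n$th completed update uses step size $\delta_n$.

**Proposition 3.5** (Replay). *Under Assumptions 1–5, with the step sizes of Assumption 6, the replaying version is a learning equilibrium for every constant punishment length*
$$\ell\ \ge\ \max_j\frac{\max_a u(a)-u(1)}{u(1)-p}.$$

*Proofs.* In Appendix B.

### 3.3 Example: the Prisoner's Dilemma

Take temptation 5, mutual cooperation 3, mutual defection 1 and sucker's payoff 0. Then $K=2$, $w(2)=5$ and $q_2=\kappa/10$, so
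$$V_j^*=\max\{3,\ 5-0.4\kappa\},\qquad\kappa^*=5.$$

| Cooperative standard | Welfare gap at time $t$ | Critical punishment length |
|---|---|---|
| Fixed mutual cooperation | $0$ | $1$ |
| REINFORCE, $\delta_t=1/t$ | $\sim1/\log t$ | $\sim5\log t$ |
| REINFORCE, $\delta_t=1/\sqrt t$ | $\sim1/(2\sqrt t)$ | $\sim10\sqrt t$ |
| REINFORCE with replay, $\delta_t=1/\sqrt t$ | $\sim1/(2\sqrt t)$ | $1$ |

*Table 1: The middle rows apply to both the keeping and the discarding version.*

Without replay, punishments of any fixed length allow a defector to earn 5 while the counterpart earns 0. The counterpart's check reports cooperation in a fraction of rounds tending to one. By Proposition 3.4, fixed lengths also fail for the payoffs $0,-1,-2,-3$ of Foerster et al. [2018], in the keeping version with $\alpha<1$.

## 4 Discussion

Perfect policy monitoring verifies that an agent follows the cooperative learner. It does not stop the agent from retraining that learner. Clifton and Riché's equilibrium theorem assumes that the cooperative learner converges. Our results show that convergence in self-play is not enough, since defections of vanishing frequency can move the limit. A designer of such a scheme can either lengthen punishments along with the cumulative step size, or remove a player's ability to decide which draws get played.

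Our analysis has limits. It treats stateless policies and one-round episodes, so it does not literally cover Clifton and Riché's experiments, which use memory and a trigger based on parameter distance. The upper bound in (1) assumes that draws are revealed one round at a time, although the profitable deviations need no foresight. A constant baseline simply shifts $W$, but we have not treated adaptive baselines, welfare of mixed sign, or constant step sizes. The threshold for stochastic games with controlled transitions is also open.

## Appendix A: Proof of Theorem 3.1

Let $\mathbb E_t$ condition on everything before the draws of round $t$. Let $c_t$, $v_t$ and $\chi_t$ indicate, respectively, that round $t$ is a learning round, contains a defection, and updates the logits. For any sequence write $\Delta z_t=z_{t+1}-z_t$. Put
$$\eta_t=\delta_tc_t,\qquad\tau_t=\sum_{s<t}\eta_s,\qquad Z_t=\sum_be^{\theta_t(b)},\qquad H_t=\sum_{s<t}\frac{\eta_s}{Z_s},$$
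$$w_t(b)=\sum_y\pi'_t(y)W(b,y),\qquad D(\pi)=\sum_b\pi(b)(1-\pi(b)).$$
The logits always sum to zero, so $Z_t\ge1$. The letters $C$ and $\gamma$ denote positive constants. In almost sure statements, constants may depend on the sample path.

We use the elementary facts
$$\mathbb E_{b\sim\pi}\|e_b-\pi\|^2=D(\pi)\ge1-\max_b\pi(b),\qquad\|e_b-\pi\|^2\le2(1-\pi(b)),$$
$$\operatorname{Cov}_\pi(f,Q)=\tfrac12\sum_{b,b'}\pi(b)\pi(b')\big(f(b)-f(b')\big)\big(Q(b)-Q(b')\big).\tag{3}$$

### A.1 Three lemmas

**Lemma A.1.** *Suppose $m_t\ge0$ and $\mathbb E\sum_{t\le T}\delta_tm_t=O(\log T)$. If martingale differences $\xi_t$ satisfy $\mathbb E\|\xi_t\|^2\le C\delta_t^2\,\mathbb Em_t$, then $\sum_t\xi_t$ converges almost surely.*

*Proof.* The second moments over $2^n\le t<2^{n+1}$ sum to $O(n2^{-\alpha n})$. The martingale is therefore bounded in $L^2$. ∎

**Lemma A.2.** *Under any deviation by $j$, both $\mathbb E\|\theta_T\|$ and $\mathbb E\|\theta'_T\|$ are $O(\log\Gamma_T)$. The bound for $\theta'$ does not require Assumption 4.*

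*Proof.* Given the actions played, $\mathbb Ee^{-sR_t}\le1+C|s|$ for $|s|\le\delta_1$. In a learning round, $\mathbb E_t|\mathbf 1\{Y_t=b\}-\pi'_t(b)|\le2\pi'_t(b)$. Hence
$$\mathbb E_te^{-\Delta\theta'_t(b)}\le1+C\delta_t\pi'_t(b).$$

The same inequality holds for $\theta$ and $\pi$ once $t$ is large. If $X'_t\ne b$, it follows from the same moment bound. If $X'_t=b$, use that $\mathbb Ee^{-sR_t}\le1$ for small $s\ge0$, because $W>0$.

Since $e^{-\theta_t(b)}\pi_t(b)=1/Z_t\le1$, summing gives $\mathbb E\sum_be^{-\theta_T(b)}=O(\Gamma_T)$, and likewise for $\theta'$. By Jensen's inequality, $\mathbb E\max_b(-\theta_T(b))=O(\log\Gamma_T)$. The claim follows because the logits sum to zero. ∎

**Lemma A.3.** *Consider a deterministic sequence of zero-sum logits with $\Delta\theta_t=\eta_tg_t+\xi_t$, where $\eta_t\ge0$, $\eta_t\to0$, $\tau_t\to\infty$ and $\sum_t\xi_t$ converges. Suppose there are an action $a$ and bounded sequences $Q_t$, $M_t$ such that, for large $t$ and all $b\ne a$,*
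$$g_t(b)=\pi_t(b)(Q_t(b)-M_t),\qquad g_t(a)\ge\pi_t(a)(Q_t(a)-M_t)\ge0,\qquad Q_t(a)-Q_t(b)\ge\gamma.$$
*Then $\pi_t(a)\to1$. If also $M_t-Q_t(b)\to d_b>0$ for every $b\ne a$, then $\pi_t(b)\sim1/(Kd_b\tau_t)$.*

*Proof.* Put $\tilde\theta_t=\theta_t+\sum_{s\ge t}\xi_s$ and $z_t(b)=e^{-\tilde\theta_t(b)}$. Then $\tilde\theta_t-\theta_t\to0$, $\Delta\tilde\theta_t=\eta_tg_t$ and $z_t(b)\pi_t(b)\sim1/Z_t$. Therefore
$$\Delta z_t(b)=\big(M_t-Q_t(b)+o(1)\big)\Delta H_t\qquad(b\ne a).\tag{4}$$
For $b=a$ the same relation holds with "$\le$", and $z_t(a)$ is eventually nonincreasing.

Suppose $H_t$ were bounded. Then all logits would be bounded below, and hence bounded. So $Z_t$ would be bounded and $H_t\ge\gamma\tau_t\to\infty$, a contradiction. Thus $H_t\to\infty$.

Subtracting the relation for $a$ from (4) gives $z_t(b)-z_t(a)\ge\gamma H_t/2-C$. As $z_t(a)$ is bounded, $\pi_t(b)/\pi_t(a)\sim z_t(a)/z_t(b)\to0$.

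Under the extra hypothesis, (4) gives $z_t(b)\sim d_bH_t$. With $\Pi=\prod_{b\ne a}d_b$,
$$Z_t\sim e^{\theta_t(a)}=\prod_{b\ne a}e^{-\theta_t(b)}\sim\Pi H_t^{K-1},\qquad\tau_t=\sum_{s<t}Z_s\Delta H_s\sim\frac{\Pi H_t^K}{K}.$$
Hence $\pi_t(b)\sim1/(z_t(b)Z_t)\sim1/(Kd_b\tau_t)$. ∎

### A.2 The value (1) is attained

Fix $a$ with $q_a<1$, and let $j$ play as in the theorem. The case $a=1$ is self-play. Put $\phi_t=\sum_{b<a}\pi_t(b)$, the probability of a defection in a learning round.

If $a=1$ there are no punishments. Otherwise $\kappa<\infty$, so a learning round $t$ is followed by another within $O(\Gamma_t)$ rounds. This gives $\sum_t\eta_t\ge\gamma\sum_t\delta_t/\Gamma_t=\infty$. In both cases $\tau_t\to\infty$.

**Step 1: the policies converge.** Let $k=1$ in the keeping version and $k=0$ in the discarding version. Define
$$Q_t(b)=w_t(b)\mathbf 1\{b\ge a\},\qquad M_t=\pi_t\cdot Q_t+k\phi_tQ_t(a)\le Q_t(a).$$
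Then $\mathbb E_t\Delta\theta_t=\eta_tg_t$, where
$$g_t(b)=\pi_t(b)(Q_t(b)-M_t)+k\phi_tQ_t(a)\mathbf 1\{b=a\}.$$
To control the noise, set $f(b)=(K+1-b)\mathbf 1\{b\ge a\}$ and
$$m_t=c_t\Big[\sum_{b\ge a}\pi_t(b)(1-\pi_t(b))+k\phi_t(1-\pi_t(a))\Big].$$
We have $\mathbb E_t\|\Delta\theta_t\|^2\le C\delta_t^2m_t$. By (3) and Assumptions 1 and 4,
$$\mathbb E_t[f\cdot\Delta\theta_t]=\eta_t\big[\operatorname{Cov}_{\pi_t}(f,Q_t)+k\phi_tQ_t(a)(f(a)-f\cdot\pi_t)\big]\ge\gamma\delta_tm_t.$$
Summing and using Lemma A.2 gives $\mathbb E\sum_{t\le T}\delta_tm_t=O(\log T)$. By Lemma A.1, $\sum_t(\Delta\theta_t-\mathbb E_t\Delta\theta_t)$ converges. Lemma A.3 now yields $\pi_t(a)\to1$ almost surely.

For the counterpart, $(X'_t,\chi_t)$ is conditionally independent of $Y_t$. In a learning round put $Q'_t(y)=\mathbb E_t[\chi_tW(X'_t,y)]$ and $m'_t=\mathbb E_t[\chi_t]D(\pi'_t)$, and put $m'_t=0$ otherwise. Then
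$$\mathbb E_t\Delta\theta'_t(y)=\eta_t\pi'_t(y)\big(Q'_t(y)-\pi'_t\cdot Q'_t\big).$$
The second moment of the update is at most $C\delta_t^2m'_t$. With $f(y)=-y$, identity (3) shows that the drift of $f\cdot\theta'_t$ is at least $\gamma\delta_tm'_t$. So the noise converges as before. In learning rounds $\mathbb E_t\chi_t\ge\pi_t(a)\to1$, so the gaps $Q'_t(1)-Q'_t(y)$ are eventually bounded away from zero. Lemma A.3, applied along learning rounds, gives $\pi'_t(1)\to1$.

It follows that $w_t\to w$ and $M_t\to w(a)$. The second part of Lemma A.3 gives
$$\phi_t\sim\frac{a-1}{Kw(a)\tau_t}\quad(a\ge2),\qquad\pi_t(b)\sim\frac1{K(w(a)-w(b))\tau_t}\quad(b>a).\tag{5}$$
For $a=1$ we have $\tau_t\sim\Gamma_t$, and the average mean reward tends to $u(1)$ almost surely. From now on let $a\ge2$.

**Step 2: the learner's share of the step sizes.** Put $\rho_t=\tau_t/\Gamma_{t-1}\in(0,1]$. Since $\ell_t=O(\Gamma_t)=o(t)$,
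$$\lambda_t:=\log(\Gamma_{t+\ell_t}/\Gamma_t)=(\kappa+o(1))\delta_t.$$
Let $t\ge2$ be a learning round and $t^+$ the next one. By (5),
$$\begin{aligned}\log\rho_{t^+}-\log\rho_t&=\log\Big(1+\frac{\delta_t}{\tau_t}\Big)-\log\Big(1+\frac{\delta_t}{\Gamma_{t-1}}\Big)-v_t\lambda_t\\&=\frac{\delta_t}{\tau_t}\big(1-q_a-\rho_t+o(1)\big)-\zeta_t,\end{aligned}$$
where $\zeta_t=c_t\lambda_t(v_t-\phi_t)$ is a martingale difference. Its conditional variance is $O(\delta_t\eta_t/\tau_t)$. Since $\sum_{2\le t\le T}\eta_t/\tau_t=O(\log T)$, these variances are almost surely summable, by the dyadic argument of Lemma A.1. Hence $\sum_t\zeta_t$ converges.

Along learning rounds, the sequence $x_t=\log\rho_t-\sum_{s\ge t}\zeta_s$ therefore has increments
$$(\delta_t/\tau_t)\big(1-q_a-e^{x_t}+o(1)\big).$$
These increments tend to zero, and the factors $\delta_t/\tau_t$ have infinite sum. Outside any neighborhood of $\log(1-q_a)$, the bracket eventually points toward that value and is bounded away from zero. So $\rho_t\to1-q_a$ along learning rounds.

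**Step 3: the share of time spent in punishment.** By (5) and Step 2, $\ell_t\phi_t\to q_a/(1-q_a)$ along learning rounds. The martingale $\sum_tc_t\ell_t(v_t-\phi_t)/t$ has conditional variances $O(\Gamma_t/t^2)$, so it converges. Let $n_T$ be the number of learning rounds up to time $T$. Kronecker's lemma gives
$$T=n_T+\sum_{t\le T}v_t\ell_t+O(\Gamma_T)=\frac{n_T}{1-q_a}+o(T).$$
The average mean reward over learning rounds tends to $u(a)$. The total over $n$ punishment rounds is $np+o(n)$, by maximin play and Assumption 5. By bounded convergence, the value of the deviation is $(1-q_a)u(a)+q_ap$.

### A.3 No deviation does better

If $\kappa=0$, the right side of (1) is $\max_au(a)$, which bounds every mean reward by Assumption 2. Otherwise we use only that $\liminf\ell_t/\Gamma_t\ge\kappa$ for a finite $\kappa>0$. The case $\kappa=\infty$ then follows by taking a finite value so large that $q_a\ge1$ for all $a\ge2$.

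Fix any deviation, and define
$$\omega_t=\frac{\delta_t}{\Gamma_t},\qquad L_t=\sum_{s\le t}\omega_s,\qquad P_t=\sum_{s\le t}\omega_s(1-c_s),\qquad N_t=\sum_{s<t}\delta_sv_s.$$
Since $\omega_t\le1/t$, we have $L_t=\log\Gamma_t+O(1)$. A defection at time $s$ is followed by punishment rounds of total $\omega$-weight at least $(\kappa-o(1))\delta_s$. Hence, with deterministic error terms,
$$N_t=O(L_t)\ \text{ for all }t,\qquad\kappa N_t\le P_t+o(L_t)\ \text{ in learning rounds}.\tag{6}$$

**Step 1: the noise converges.** Write $D_t=D(\pi_t)$ and $f(b)=-b$. The update differs from the conforming update only if $v_t=1$. By (3),
$$\mathbb E_t[f\cdot\Delta\theta_t]\ge\gamma\eta_tD_t-C\delta_t\mathbb E_tv_t,\qquad\mathbb E_t\|\Delta\theta_t\|^2\le C\delta_t^2(c_tD_t+\mathbb E_tv_t).\tag{7}$$
The first inequality, together with (6) and Lemma A.2, gives $\mathbb E\sum_{t\le T}\eta_tD_t=O(L_T)$. Apply Lemma A.1 with $m_t=c_tD_t+v_t$. Almost surely,
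$$\sum_t(\Delta\theta_t-\mathbb E_t\Delta\theta_t)\quad\text{and}\quad\sum_t\delta_t(v_t-\mathbb E_tv_t)\quad\text{converge}.\tag{8}$$
We work on this event.

**Step 2: no logit falls much below $-L_t/K$.** Since $W>0$, we have $\mathbb E_t\Delta\theta_t(b)\ge-C\eta_t\pi_t(b)$. Removing the convergent noise as in Lemma A.3 gives $\Delta z_t(b)\le C\Delta H_t$, and so
$$e^{-\theta_t(b)}\le C(1+H_t).\tag{9}$$
As $H_t\le\Gamma_t$, it follows that $\|\theta_t\|=O(L_t)$. Summing the first inequality of (7), and using (6) and (8), gives the pathwise bound
$$\sum_{s\le t}\eta_sD_s=O(L_t).\tag{10}$$
Every action other than the most likely one has probability at most $D_s$. Since the logits sum to zero, $Z_s^{-K}=\prod_b\pi_s(b)\le D_s^{K-1}$. By Hölder's inequality,
$$H_t\le\sum_{s\le t}\eta_sD_s^{(K-1)/K}\le\Big(\sum_{s\le t}\eta_sD_s\Big)^{(K-1)/K}\Gamma_t^{1/K}.$$
Substituting this and (10) into (9) yields
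$$\theta_t(b)\ge-L_t/K-o(L_t)\qquad\text{for every }b.\tag{11}$$

**Step 3: lowering the cooperative logits requires defections.** Fix $a\ge2$, and let $\Phi_t=\sum_{b<a}\theta_t(b)$ and $\phi_t=\sum_{b<a}\pi_t(b)$. By Assumption 1, for all $x$ and $y$,
$$W(x,y)\big(\mathbf 1\{x<a\}-\phi_t\big)\ge W(a,y)\big(\mathbf 1\{x<a\}-\phi_t\big).$$
In a learning round of either version,
$$\chi_t\big(\mathbf 1\{X'_t<a\}-\phi_t\big)\ge\mathbf 1\{X_t<a\}-\phi_t-v_t.$$
Indeed, this is an equality if $v_t=0$, and if $v_t=1$ the number $-\phi_t$ lies between the two sides.

The draws are independent, so $W(a,Y_t)(\mathbf 1\{X_t<a\}-\phi_t)$ has conditional mean zero. Also $0<W(a,Y_t)\le w(a)$. Together these facts give $\mathbb E_t\Delta\Phi_t\ge-w(a)\delta_t\mathbb E_tv_t$. By (8),
$$\Phi_t\ge-w(a)N_t-C.\tag{12}$$

**Step 4: the price of making $a$ the prescribed action.** Call a learning round *settled* if $D_t\le L_t^2/\Gamma_t$. The unsettled learning rounds have total $\omega$-weight at most $\sum_t\eta_tD_t/L_t^2$. This is finite, as one sees by applying (10) on the blocks $2^n\le L_t<2^{n+1}$.

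Consider a settled round whose most likely action is $a$. For $b\ne a$,
$$\theta_t(b)-\theta_t(a)\le-L_t+o(L_t).$$
By (11) and the zero-sum property, $\theta_t(a)\le(K-1)L_t/K+o(L_t)$. Thus $\theta_t(b)\le-L_t/K+o(L_t)$ for every $b\ne a$. Summing over $b<a$ and using (12) gives
$$N_t\ge\Big(\frac{a-1}{Kw(a)}-o(1)\Big)L_t.$$
Put $\psi_t=P_t/L_t\in[0,1]$. In a learning round $\psi_{t-1}\ge\psi_t$, so (6) shows that
$$\psi_{t-1}\ge q_a-o(1)\quad\text{in settled rounds with most likely action }a.\tag{13}$$

**Step 5: averaging.** It remains to rule out gains from alternating between periods of punishment and periods of exploitation. Let $\beta_t=\omega_t/L_t$ and $B_T=\sum_{t\le T}\beta_t$. The weights $\beta_t$ decrease, $B_T\to\infty$ and $\sum_t\beta_t^2<\infty$. With $\psi_0=0$, direct calculation gives
$$\psi_t-\psi_{t-1}=\beta_t(1-c_t-\psi_{t-1}).\tag{14}$$

Write $V^*$ for the right side of (1), so that $V^*-p=\max_a(1-q_a)^+(u(a)-p)^+$. Fix $\epsilon>0$ and define a Lipschitz function on $[0,1]$ by
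$$h(x)=\max_a\ (u(a)-p)^+\min\big\{1,\ (x-q_a+2\epsilon)^+/\epsilon\big\}.$$
It satisfies $h(x)\ge u(a)-p$ whenever $x\ge q_a-\epsilon$. It also satisfies $(1-x)h(x)\le V^*-p+C\epsilon$, where $C$ depends only on the game.

Let $\bar r_t$ be $j$'s mean reward at the profile played in round $t$. In a learning round, Assumption 2 gives $\bar r_t\le u(X_t)+Cv_t$. We control the error terms as follows.

- $\sum_t\beta_tv_t\le\sum_t\delta_tv_t/\Gamma_t<\infty$, because $N_t=O(\log\Gamma_t)$.
- $\sum_t\beta_tc_t(u(X_t)-\pi_t\cdot u)$ is an $L^2$-bounded martingale.
- Unsettled learning rounds have finite total $\beta$-weight.
- In settled rounds, $\pi_t\cdot u-p\le h(\psi_{t-1})+o(1)$ by (13).
- The sum of $\beta_t(\bar r_t-p)$ over punishment rounds up to $T$ is at most $o(B_T)$, by Assumption 5 and summation by parts.

Combining these and then using (14), we get almost surely
$$\begin{aligned}\sum_{t\le T}\beta_t(\bar r_t-p)&\le\sum_{t\le T}\beta_tc_th(\psi_{t-1})+o(B_T)\\&=\sum_{t\le T}\beta_t(1-\psi_{t-1})h(\psi_{t-1})-\sum_{t\le T}h(\psi_{t-1})(\psi_t-\psi_{t-1})+o(B_T).\end{aligned}$$
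The last sum differs from $\int_0^{\psi_T}h$ by $O(\sum_t\beta_t^2)$, so it is bounded. Letting $\epsilon\downarrow0$ gives $\limsup_TB_T^{-1}\sum_{t\le T}\beta_t\bar r_t\le V^*$ almost surely. By the reverse Fatou lemma, the same bound holds with $\mathbb E\bar r_t$ in place of $\bar r_t$.

Because $\beta_t$ decreases, this weighted mean is a convex combination of the ordinary means $n^{-1}\sum_{t\le n}\mathbb E\bar r_t$ for $n\le T$. The weight on any fixed finite set of $n$ tends to zero. The lower limit of the ordinary means is therefore at most $V^*$. ∎

## Appendix B: Proofs for Section 3.2

**Proof of Proposition 3.3.** Apply Appendix A with $X_t$ the drawn profile and $Y_t\equiv1$. Assumption 1 holds by the ranking. The deviation of Section A.2 becomes: defect, in any way, exactly when $X_t<a$. The action used in a defection never enters an update.

Rewards in defection rounds are negligible in Section A.2 because $\phi_t\to0$. In Section A.3 they are covered by the term $Cv_t$. Assumption 2 was used only to obtain $\bar r_t\le u(X_t)+Cv_t$ and $\bar r_t\le\max_au(a)$, and both are now automatic. ∎

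**Proof of Proposition 3.4.** Let $d_t=\theta_t(2)-\theta_t(1)$. In a learning round, player $j$ plays action 1 if $d_t<2\log t$, and we call such a round a *push*. Otherwise $j$ plays action 2.

In the other learning rounds, $\pi_t(1)\le t^{-2}$. By Borel–Cantelli, only finitely many of them are defections. Their increments $\Delta d_t=2\delta_tR_t\pi_t(1)$ have summable absolute expectations.

A push has $\Delta d_t=-2\delta_tR_t\pi_t(2)$. Its conditional mean lies between $\gamma\delta_t\pi_t(2)$ and $C\delta_t$. Let $A_t$ be the sum of these conditional means over pushes before time $t$. Considering the last push before $T$ gives
$$\mathbb Ed_T\le2\log T+C\,\mathbb E\max_{t\le T}|R_t|+C=O(\log T),$$
so $\mathbb EA_T=O(\log T)$. Lemma A.1, with $m_t=\pi_t(2)\mathbf 1\{\text{push}\}$, shows that $d_t-A_t$ converges almost surely. Since $A_t\ge0$, it follows that $\inf_t\pi_t(2)>0$. Each push therefore raises $A_t$ by at least $\gamma\delta_t$, for a path-dependent $\gamma>0$.

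Between consecutive learning rounds, $2\log t$ rises by at most $2(\ell_t+1)/t$. This is $o(\delta_t)$, because $\ell_t+1=o(\Gamma_t)$ and $\Gamma_t=O(t\delta_t)$ when $\alpha<1$. So along learning rounds, $2\log t-A_t$ eventually decreases after each push, and it is bounded above after every other round. Also, $A_t$ increases only when $A_t\le2\log t+C$. Hence $A_t=2\log t+O(1)$.

The interval $[T,2T]$ thus contains $O(1/\delta_T)$ pushes. Together with their punishments, they occupy $o(\Gamma_T/\delta_T)=o(T)$ rounds. In particular $\tau_t\to\infty$.

Player $j$'s action is determined before the draws, so the argument for the counterpart in Step 1 of Section A.2 applies with $\chi_t=c_t$. That argument does not use the sign of $W$, and it gives $\pi'_t(1)\to1$. The profile $(2,1)$ is therefore played with limiting frequency one. ∎

**Proof of Proposition 3.5.** Call a learning round *completed* if it has no defection. Generate a self-play run in advance. Under a deviation, keep prescribing that run's $n$th draws until they are played, and then use its $n$th rewards. Use independent randomness in all other rounds. This produces the correct law, since the logits change only in completed rounds and a reward is revealed only after the decision to comply.

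The completed rounds thus form an initial segment of a self-play run. By Section A.2 with $a=1$, the first $n$ of them give $j$ a total mean reward of $nu(1)+o(n)$ almost surely. By Assumption 5, the first $m$ defections and their punishments give at most
$$m\big(\max_au(a)+\ell p\big)+o(m)\le m(\ell+1)u(1)+o(m).$$
An unfinished punishment contributes $O(1)$. So the upper limit of $j$'s average mean reward is at most $u(1)$ almost surely, and the reverse Fatou lemma completes the proof. ∎
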